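# Dimension-Free Minimax Error and Optimal Sampling for Rough Kernel Quadrature

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a given probability measure can be integrated from $n$ function values, and from which distribution the nodes should be drawn. We treat Matérn kernels of smoothness $0<\nu<1$, including the Laplace kernel, and the energy distance on sets of diameter at most one. The target is an arbitrary probability measure on a separable Hilbert space. Rules may use arbitrary nodes and real weights summing to one.

Let $T_n$ be the tail sum of the Mercer eigenvalues of the Matérn kernel of *half* the smoothness. If $T_n\le BT_{2n}$ for all $n$, the minimal worst-case error is of order $T_n/\sqrt n$ for all $n$. Without this condition, the same equivalence holds between the polynomial envelopes of the two sequences. Independent samples from an explicit leverage density of the half-smoothness kernel attain these bounds in mean square. There are no logarithmic factors, and the constants depend only on $\nu$ and on $B$ or the envelope exponent. For a bounded, compactly supported density $\pi$ on $\mathbb R^d$, the design converges to the tempered density proportional to $\pi^{d/(d+\nu)}$. For $\nu\ge1$, no design confined to the support of the target has the same dimension-free optimality property.

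**Keywords:** Kernel Quadrature, Bayesian Quadrature, Minimax Rates, Leverage Scores, High-Dimensional Integration

## 1 Introduction

Kernel quadrature approximates an integral against a probability measure $\Pi$ by a weighted sum of $n$ function values. Once the nodes are fixed, the best weights solve a linear system. The choice of nodes is much less well understood. Briol et al. (2017) showed that the distribution from which they are drawn can strongly affect the error, and asked which distribution is best.

Bandoni, Robert and Stoehr (2026) propose an answer for Sobolev spaces of integer order $\alpha>d/2$. When $\Pi$ has a density $\pi$, they bound the error by $n^{-\alpha/d}$ times a functional of the design density. This functional is smallest for $p^\star\propto\pi^\gamma$, with $\gamma=2d/(2\alpha+d)$. Their analysis requires doubling and tail conditions and loses a logarithm for independent nodes. Their lower bounds identify the exponent of $n$, but not the dependence on $\pi$. The construction also uses at least $2^d$ nodes, a number beyond reach in many statistical problems.

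A full answer should say what the best error is for a given target and a given budget, and should give a sampling distribution that achieves it. We provide such an answer, up to constants, for Matérn kernels of smoothness $\nu=\alpha-d/2\in(0,1)$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues on $L^2(\Pi)$ of the Matérn kernel of smoothness $\nu/2$. Let $e_n$ be the smallest worst-case error of an $n$-node rule whose weights sum to one. We prove that

$$
e_n\asymp\frac1{\sqrt n}\sum_{j\ge n}\lambda_j \tag{1}
$$

whenever the sum decreases by at most a fixed factor as $n$ doubles. For arbitrary $\Pi$, the equivalence holds once faster-than-polynomial drops are smoothed out on both sides. The constants are independent of the dimension, which may be infinite, and of the length-scale. No density is required. The upper bound is attained by independent nodes drawn from a density built from the same eigenpairs.

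In high dimension, it is essential that (1) loses neither logarithms nor powers of $d$. On the discrete cube with $n\approx d^r$ nodes, for instance, we find that the best rule improves on Monte Carlo by a factor of order $r^{\nu/2}$. This is smaller than $\sqrt{\log n}$, so a bound with a logarithmic loss could not detect it.

**Outline.** Section 2 collects notation. Section 3 formulates the problem and reviews earlier bounds. Section 4 states the results, and Section 5 discusses their scope. All proofs are in Appendix A.

## 2 Notations

Let $\mathbb H$ be a real separable Hilbert space with norm $|\cdot|$, and let $\Pi$ be a Borel probability measure on $\mathbb H$ with support $\mathsf X$. For a finite signed measure $\eta$, we write $\eta(f)=\int f\,d\eta$, and $f\eta$ denotes the measure with density $f$ relative to $\eta$.

A *kernel* is a bounded, continuous, symmetric, positive semi-definite function on $\mathbb H\times\mathbb H$. Products of kernels are pointwise. We write $K\preceq K'$ if $K'-K$ is a kernel. By the Schur product theorem, this order is preserved under multiplication by a kernel. We set

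$$
\|\eta\|_K^2=\iint K\,d\eta\,d\eta,\qquad g_t(x,y)=e^{-t|x-y|^2},\qquad \|\eta\|_t=\|\eta\|_{g_t}.
$$

The Matérn kernel of smoothness $\nu$ is

$$
k_\nu=\int_0^\infty g_t\,\varrho_\nu(t)\,dt,\qquad \varrho_\nu(t)=\frac{t^{-1-\nu}e^{-1/(4t)}}{4^\nu\,\Gamma(\nu)}.
$$

It satisfies $k_\nu(x,x)=1$, and $k_{1/2}(x,y)=e^{-|x-y|}$. Other length-scales are obtained by rescaling $\Pi$.

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on the parameters $\nu$ and $\Lambda$ of Section 3 and, where these appear, on $A$ and $B$. We write $a\asymp b$ for $cb\le a\le Cb$.

## 3 Kernel Quadrature

**Problem formulation.** A rule is a measure $Q=\sum_{i=1}^nw_i\delta_{x_i}$ with $x_i\in\mathbb H$, $w_i\in\mathbb R$ and $\sum_iw_i=1$. Its error is $\|\Pi-Q\|_k$, where

$$
\|\eta\|_k^2=\int_0^\infty\|\eta\|_t^2\,\varrho(t)\,dt
$$

for a mixing function $\varrho$. If $\varrho$ is integrable, this is the worst-case error over the unit ball of the reproducing kernel Hilbert space (RKHS) of $k=\int g_t\varrho(t)\,dt$. We define

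$$
V_n=\inf_{w}\|\Pi-Q\|_k^2,\qquad e_n=\inf_{x_1,\dots,x_n}V_n^{1/2}.
$$

The quantity $V_n$ is the posterior variance of Bayesian quadrature under a flat prior on the mean of the integrand (Karvonen et al., 2018). As in Bandoni et al. (2026), a random design is assessed through the worst-case error of each realisation.

**Assumptions.** There are $\nu\in(0,1)$ and $\Lambda\ge1$ such that:

- **(H1)** $\Lambda^{-1}t^{-1-\nu}\mathbf 1_{\{t\ge1\}}\le\varrho(t)\le\Lambda t^{-1-\nu}$ for all $t>0$.
- **(H2)** $\|\delta_x-\delta_y\|_k^2\le\Lambda$ for all $x,y\in\mathsf X$.

For $k=k_\nu$, both hold for every $\Pi$, with $\Lambda$ depending only on $\nu$. If $\varrho(t)=t^{-1-\nu}$, the squared error is a multiple of the energy distance $-\iint|x-y|^{2\nu}\,d\eta\,d\eta$, with $\eta=\Pi-Q$. Both assumptions then hold when $\mathsf X$ has diameter at most one.

Dropping the constraint $\sum_iw_i=1$ can only decrease the error, so our upper bounds also apply to ordinary Bayesian quadrature with $k_\nu$. Our lower bounds apply to unconstrained rules for the kernel $1+k_\nu$. Indeed, adding the missing mass to one weight produces a constrained rule whose error is at most $\sqrt2$ times larger.

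**Existing upper bounds.** Bach (2017) samples the nodes from the ridge leverage density of $k$. The sharpest bound in terms of the eigenvalues of $k$ is

$$
e_{Cn}^2\le\frac Cn\sum_{j>n}\lambda_j(k), \tag{2}
$$

see Dolbeault et al. (2023) and, for positive weights, Neumayer et al. (2026). It cannot be improved over the class of all kernels, but it need not be tight for a given one. By Weyl's law, its leading constant for a Matérn kernel is proportional to $\|\pi\|_{d/(2\alpha)}^{1/2}$, whereas tempering gives $\|\pi\|_\gamma$. If $\pi$ spreads mass $\epsilon$ over the unit ball and puts the rest in a tiny ball, these are of order $\sqrt\epsilon$ and $\epsilon$.

For the uniform measure on a convex domain, Krieg and Sonnleitner (2024) prove that independent nodes attain the Sobolev rate without logarithms. They list the dependence of the constants on $d$ as an open issue.

**Existing lower bounds.** Bump functions give lower bounds with dimension-dependent constants. They are used by Bandoni et al. (2026), and by Colasanto et al. (2026), who find the energy-distance rate of equal-weight rules for Ahlfors regular measures. A different technique rests on Vybíral's (2020) refinement of the Schur product theorem. It yields sharp bounds for uniform integration of periodic functions (Hinrichs et al., 2022; Krieg and Vybíral, 2023), and is the starting point of our lower bound.

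## 4 Sampling Theory in Arbitrary Dimension

### 4.1 Main idea and overview

The following heuristic explains why half the smoothness appears. Suppose that a design resolves the integrand down to a length $h(x)$ near $x$. The unresolved part has standard deviation $h(x)^\nu$. Importance sampling of this part suggests a node density proportional to $h^\nu\Pi$, and an error $\Pi(h^\nu)/\sqrt n$.

Leverage scores, however, measure variances. Those of $k_\nu$ are proportional to $h^{2\nu}$, while those of $k_{\nu/2}$ are proportional to $h^\nu$, as required. The proofs make this precise without partitioning the space.

### 4.2 The half-smoothness spectrum and the design

Let $\kappa=k_{\nu/2}$. Let $(\lambda_j,\phi_j)_{j\ge1}$ be the eigenpairs of its integral operator on $L^2(\Pi)$, with $\phi_j$ orthonormal and $\lambda_j$ non-increasing. A finite list of eigenvalues is completed with zeros. Set

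$$
T_n=\sum_{j\ge n}\lambda_j,\qquad I(\tau)=\sum_{j\ge1}\log\Big(1+\frac{\lambda_j}\tau\Big),
$$

so that $T_1=1$. For $\tau>0$, define a probability measure $P_\tau$ by

$$
\frac{dP_\tau}{d\Pi}(x)=\frac1{I(\tau)}\sum_{j\ge1}\log\Big(1+\frac{\lambda_j}\tau\Big)\phi_j(x)^2. \tag{3}
$$

If $\Pi$ is uniform on $M$ points with Gram matrix $\mathbf K$ for $\kappa$, the sampling probabilities are proportional to the diagonal of the matrix $\log(\mathbf I+\mathbf K/(M\tau))$.

Independent sampling cannot follow every sudden drop of $e_n$. For a measure with $n$ atoms, $e_n=0$, but $n$ independent draws usually miss some atoms. We therefore fix any $A\ge1$ and compare the *polynomial envelopes*

$$
T_n^*=\max_{1\le m\le n}\Big(\frac mn\Big)^AT_m,\qquad R_n^*=\max\Big\{n^{-A},\ \max_{1\le m\le n}\Big(\frac mn\Big)^A\sqrt m\,e_m\Big\}.
$$

### 4.3 Error bounds

**Theorem 1 (upper bound).** *Assume (H1) and (H2). There is a constant $C_\star=C_\star(\nu,\Lambda)$ with the following property. Define $\tau_n$ by $I(\tau_n)=n/C_\star$, and draw $n$ nodes independently from $P_{\tau_n}$. Then, for all $A\ge1$ and $n\ge1$,*

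$$
(\mathbb E V_n)^{1/2}\le C\,\frac{T_n^*}{\sqrt n}.
$$

The design does not depend on $A$. The next result shows that deterministic nodes, nodes outside $\mathsf X$ and negative weights cannot improve on this envelope.

**Theorem 2 (lower bound).** *Assume (H1) and (H2), and let $A,B\ge1$.*

*(a) For all $n\ge1$, $R_n^*\asymp T_n^*$.*

*(b) If $T_n^*\le BT_n$ for some $n$, then $e_m\ge cT_n/\sqrt n$ for all $1\le m\le cn$.*

**Corollary 3.** *Assume (H1) and (H2), and use the design of Theorem 1.*

*(a) If $T_n\le BT_{2n}$ for all $n$, then for all $n\ge1$,*

$$
e_n\asymp(\mathbb EV_n)^{1/2}\asymp\frac{T_n}{\sqrt n}.
$$

*(b) For every $\Pi$ and all $n$, $(n\,\mathbb EV_n)^{1/2}\le CR_n^*$. In particular, let $(\psi_n)$ be non-increasing, with $\psi_1=1$ and $\psi_n\le B\psi_{2n}$. If $e_n\le\psi_n$ for all $n$, then $(\mathbb EV_n)^{1/2}\le C\psi_n$ for all $n$.*

*(c) For every $a>0$, $e_n=O(n^{-1/2-a})$ if and only if $\lambda_n=O(n^{-1-a})$.*

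Part (b) answers the sampling problem for these kernels. Any regular error bound achieved by some sequence of rules is achieved by independent sampling from (3), up to a factor that does not depend on $\Pi$ or $\mathbb H$.

### 4.4 Densities and the discrete cube

The first example recovers tempering. It also shows that the factor $\|\pi\|_\gamma$ found by Bandoni et al. (2026) governs the minimal error, uniformly in the dimension.

**Proposition 4.** *Assume (H1) and (H2). Let $\Pi$ have a bounded, compactly supported density $\pi$ on $\mathbb R^d$. Put $\gamma=d/(d+\nu)$ and $\|\pi\|_\gamma=(\int\pi^\gamma)^{1/\gamma}$. For all sufficiently large $n$, and with constants independent of $d$ and $\pi$,*

$$
e_n\asymp(\mathbb EV_n)^{1/2}\asymp\|\pi\|_\gamma\,n^{-1/2-\nu/d}.
$$

*Moreover, $P_{\tau_n}$ converges weakly to the distribution with density proportional to $\pi^\gamma$.*

The second example concerns budgets far below $2^d$.

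**Proposition 5.** *Assume (H1) and (H2), and let $\Pi$ be uniform on $\{0,d^{-1/2}\}^d$. Let $r(n)$ be the least $r$ with $\sum_{i\le r}\binom di\ge n$. If $d\ge d_0(\nu,\Lambda)$ and $1\le r(n)\le d/20$, then*

$$
e_n\asymp n^{-1/2}\,r(n)^{-\nu/2},
$$

*and independent uniform nodes attain this order in mean square.*

### 4.5 Failure for smoother kernels

**Proposition 6.** *Let $k=k_\nu$ with $\nu\ge1$, and let $A,M\ge1$. There are a finitely supported $\Pi$ on a Euclidean space and an integer $n$ such that every design of $n$ nodes in $\mathsf X$ satisfies $(nV_n)^{1/2}\ge MR_n^*$.*

Thus $\nu<1$ is exactly the range of Matérn kernels in which a reweighting of the target can satisfy the first inequality of Corollary 3(b).

## 5 Discussion

For rough kernels, one spectrum determines the envelope of the minimal error and a sampling distribution that attains it. Tempering is the large-$n$ limit of this distribution in fixed dimension. It remains cheaper to use when it applies, since (3) requires a spectral computation.

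Our results identify neither the exact leading constant nor the exact minimiser of $\mathbb EV_n$. They do not cover the smoother Sobolev spaces treated by Bandoni et al. (2026). By Proposition 6, a dimension-free theory for those spaces would need nodes outside the support, or information about derivatives.

## Appendix A. Proofs

Sections A.1 and A.2 provide the two tools used throughout. Section A.3 proves the upper bound, Sections A.4 and A.5 the lower bound, and Section A.6 the examples.

### A.1 Preliminaries

Let $K$ be a kernel, write $K_x=K(x,\cdot)$, and let $\Sigma_K=\int K_x\otimes K_x\,\Pi(dx)$, an operator on the RKHS of $K$. Its non-zero eigenvalues $\lambda_j(K)$ are those of the integral operator on $L^2(\Pi)$. At a threshold $\theta>0$, we split $K$ into the two kernels

$$
K^\flat(x,y)=\langle K_x,\Sigma_K(\Sigma_K+\theta)^{-1}K_y\rangle,\qquad K^\sharp(x,y)=\theta\langle K_x,(\Sigma_K+\theta)^{-1}K_y\rangle.
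$$

Put $v(K,\theta)(x)=K^\sharp(x,x)$. We use the standard ridge identities (Bach, 2017; Avron et al., 2019):

$$
v(K,\theta)(x)=\min_{q\in L^2(\Pi)}\big\{\|\delta_x-q\Pi\|_K^2+\theta\,\Pi(q^2)\big\}, \tag{4}
$$

$$
N(K,\theta):=\sum_j\frac{\lambda_j(K)}{\lambda_j(K)+\theta}=\frac1\theta\,\Pi\big(v(K,\theta)\big).
$$

**Lemma 7.** *Let $K$ and $K'$ be kernels.*

1. *The function $v(K,\theta)$ is non-decreasing in $K$ and in $\theta$, and $v(K,\theta)/\theta$ is non-increasing in $\theta$. Also $v(aK,a\theta)=a\,v(K,\theta)$ for $a>0$.*
2. *We have $\theta K(x,x)/(\theta+\|\Sigma_K\|)\le v(K,\theta)(x)\le K(x,x)$ and $\|\Sigma_{K^\sharp}\|\le\theta$.*
3. *If $K'(y,y)\le1$ for all $y$, then $v(K'K,\theta)(x)\ge K'(x,x)\,v(K,\theta)(x)$.*
4. *For a Hilbert–Schmidt operator $E$, $|\int\langle K_x,EK_x\rangle\,\eta(dx)|\le\|E\|_{\rm HS}\|\eta\|_{K^2}$. In particular, $|\int K^\flat(x,x)\,\eta(dx)|\le N(K,\theta)^{1/2}\|\eta\|_{K^2}$.*
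5. *If $K=\sum_lK_l$ is a sum of kernels, then $N(K,\theta)\le\sum_lN(K_l,\theta)$.*

*Proof.* Part 1 follows from (4). Part 2 follows from the definition of $K^\sharp$, whose eigenvalues are $\theta\lambda_j(K)/(\lambda_j(K)+\theta)$.

For part 3, we may assume $K'(x,x)>0$. The function $f=K'_x/K'(x,x)^{1/2}$ satisfies $f\otimes f\preceq K'$ and $|f|\le1$. The objective in (4) for $K'K$ is therefore at least

$$
\|f(x)\delta_x-fq\Pi\|_K^2+\theta\,\Pi(f^2q^2)\ge f(x)^2\,v(K,\theta)(x).
$$

Part 4 is the Cauchy–Schwarz inequality, since $\|\int K_x\otimes K_x\,d\eta\|_{\rm HS}=\|\eta\|_{K^2}$.

For part 5, the integral operators satisfy $\operatorname{tr}K_l(K+\theta)^{-1}\le\operatorname{tr}K_l(K_l+\theta)^{-1}$, and we sum over $l$. ∎

### A.2 The localisation estimate

Let $\mathcal G(r)$ be the set of probability mixtures of the kernels $g_t$ with $0\le t\le r$. A product of elements of $\mathcal G(r)$ and $\mathcal G(r')$ lies in $\mathcal G(r+r')$. Define the band kernel $\beta_s=(2s)^{-1}\int_s^{3s}g_t\,dt$. For $K\in\mathcal G(r)$, the mixing density of $\beta_sK$ is at most $1/(2s)$, so

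$$
\|\eta\|_{\beta_sK}^2\le\frac1{2s}\int_s^{3s+r}\|\eta\|_t^2\,dt. \tag{5}
$$

The next lemma replaces the usual sampling inequality. It turns an approximation of $\delta_x$ at one scale into a better approximation at all coarser scales.

**Lemma 8.** *Fix $x\in\mathbb H$, $s>0$ and $q\in L^2(\Pi)$. Put $\eta=\delta_x-q\Pi$ and $\chi(y)=s^{-1}\int_s^{2s}e^{-u|y-x|^2}du$. For all $t\ge0$,*

$$
\|\delta_x-\chi q\Pi\|_t^2\le\frac1s\int_{t+s}^{t+2s}\|\eta\|_u^2\,du. \tag{6}
$$

*If $\|\eta\|_{\beta_s}^2\le1/8$, then $z=\Pi(\chi q)$ lies in $[1/2,3/2]$, and $\tilde q=\chi q/z$ satisfies*

$$
\|\delta_x-\tilde q\Pi\|_t^2\le16\,\frac ts\,\|\eta\|_{\beta_s}^2\qquad(0\le t\le s). \tag{7}
$$

*Consequently, for $K\in\mathcal G(r)$ with $r\le s$, and for $\theta,\theta'>0$,*

$$
v(K,\theta)\le2\,v(\beta_s,\theta), \tag{8}
$$

$$
v(K,\theta')(x)\le16\max\Big\{\frac rs,\frac{\theta'}\theta\Big\}\,v(\beta_s,\theta)(x)\quad\text{if }v(\beta_s,\theta)(x)\le\tfrac18. \tag{9}
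$$

*Proof.* Let $M_i(u)=\int(y-x)^{\otimes i}e^{-u|y-x|^2}\eta(dy)$. Expanding $e^{2u\langle y-x,y'-x\rangle}$ in powers gives

$$
\|\eta\|_u^2=\sum_{i\ge0}\frac{(2u)^i}{i!}\|M_i(u)\|^2,\qquad
\|\chi\eta\|_t^2=\sum_{i\ge0}\frac{(2t)^i}{i!}\Big\|\frac1s\int_{t+s}^{t+2s}M_i(u)\,du\Big\|^2.
$$

Since $\chi\eta=\delta_x-\chi q\Pi$ and $t\le u$, Jensen's inequality proves (6). At $t=0$ it gives $(1-z)^2\le2\|\eta\|_{\beta_s}^2$, which proves the bounds on $z$.

Next, $z(\delta_x-\tilde q\Pi)=\chi\eta-\eta(\chi)\delta_x$. Subtracting this atom changes only the term $i=0$. For $t\le s$, that term becomes

$$
\frac1{s^2}\Big(\int_{2s}^{2s+t}M_0-\int_s^{s+t}M_0\Big)^2\le\frac{2t}{s^2}\int_s^{3s}M_0^2.
$$

In the terms $i\ge1$, we use $t^i\le(t/s)u^i$. Summing over $i$ gives

$$
z^2\|\delta_x-\tilde q\Pi\|_t^2\le\frac{2t}{s^2}\int_s^{3s}\|\eta\|_u^2\,du=\frac{4t}s\|\eta\|_{\beta_s}^2,
$$

which implies (7).

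Finally, let $q$ be the minimiser in (4) for $(\beta_s,\theta)$. Using $\chi q$ as a competitor for $K$ proves (8). Using $\tilde q$, which satisfies $|\tilde q|\le2|q|$, proves (9). ∎

### A.3 Proof of Theorem 1

Write $\omega_\tau=v(\kappa,\tau)$ and $N(\tau)=N(\kappa,\tau)$. We have $\omega_u=u\sum_j\lambda_j(\lambda_j+u)^{-1}\phi_j^2$ almost everywhere under $\Pi$. Hence

$$
I(\tau)\frac{dP_\tau}{d\Pi}=\int_\tau^\infty\omega_u\frac{du}{u^2},\qquad I(\tau)=\int_\tau^\infty N(u)\frac{du}u. \tag{10}
$$

We first show that the residual variance for $\kappa$ controls a residual standard deviation for $k$. The inequality is a regularised analogue of the condition defining the $L^1$ density of Lewis (1978).

**Lemma 9.** *There is $C_1=C_1(\nu,\Lambda)$ such that, for $0<\tau\le1$, there is a bounded Borel map $x\mapsto q_x$ from $\mathsf X$ to $L^2(\Pi)$ with $\Pi(q_x)=1$ and*

$$
\|\delta_x-q_x\Pi\|_k^2+\tau\,\Pi(q_x^2\omega_\tau)\le C_1\,\omega_\tau(x)^2.
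$$

*Proof.* Put $\omega=\omega_\tau(x)>0$. Let $q$ be the minimiser in (4), and let $\eta=\delta_x-q\Pi$. Then

$$
\tau\,\Pi(q^2)\le\omega,\qquad\int_1^\infty\|\eta\|_t^2\,t^{-1-\nu/2}dt\le C\omega. \tag{11}
$$

In particular, $\|\eta\|_{\beta_s}^2\le C_2s^{\nu/2}\omega$ for all $s\ge1$. Choose $s=(8C_2\omega)^{-2/\nu}$.

If $s<1$, then $\omega>1/(8C_2)$. We take $q_x=1$, for which the left side is at most $\Lambda+1$ by (H2).

If $s\ge1$, we take $q_x=\tilde q$ from Lemma 8. By (7) and (H1), the scales $t\le s$ contribute at most

$$
\frac{2\Lambda}s\int_0^st^{-\nu}dt=\frac{2\Lambda}{1-\nu}\,s^{-\nu}
$$

to $\|\delta_x-q_x\Pi\|_k^2$. This is where $\nu<1$ is essential. For $t>s$, we have $\|\delta_x-q_x\Pi\|_t\le2\|\chi\eta\|_t+1$. By (6), Fubini's theorem and (11), these scales contribute at most

$$
Cs^{-\nu}+C\int_s^\infty\|\eta\|_u^2\,u^{-1-\nu}du\le Cs^{-\nu}+Cs^{-\nu/2}\omega.
$$

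Both contributions are at most $C\omega^2$.

For the second term, (4) and the triangle inequality give

$$
\omega_\tau(y)\le2\omega+2\|\delta_x-\delta_y\|_\kappa^2\le2\omega+C|x-y|^\nu.
$$

Since $\chi(y)\le e^{-s|x-y|^2}$, it follows that $\chi^2\omega_\tau\le2\omega+Cs^{-\nu/2}\le C\omega$. Thus $\tau\Pi(q_x^2\omega_\tau)\le C\omega\,\tau\Pi(q^2)\le C\omega^2$.

The map is continuous on each of the sets $\{s<1\}$ and $\{s\ge1\}$, and $\Pi(q_x^2)\le4/\tau$. ∎

We now build a rule by repeatedly correcting a residual with fresh samples, an idea used by Wasilkowski and Woźniakowski (2007) and Krieg (2019).

*Proof of Theorem 1.* Set $C_\star=64C_1$ and $\tau=\tau_n$. We first prove that

$$
\mathbb EV_n\le Cn\tau^2. \tag{12}
$$

If $\tau>1$, this follows from $V_n\le\Lambda$. Otherwise, put $\sigma_j=2^j\tau$, and let $J$ be the last index with $\sigma_J\le1$.

Draw one node $x_0$ from $P_\tau$, and independently a Poisson process with intensity $(n/2)P_\tau$. By (10), this intensity dominates $\sum_{j=0}^Jp_j\Pi$, where

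$$
p_j=16C_1\,\omega_{\sigma_j}/\sigma_j.
$$

Independent marking therefore yields independent Poisson processes $\mathcal P_0,\dots,\mathcal P_J$ with intensities $p_j\Pi$.

Let $q_{j,x}$ be given by Lemma 9 at threshold $\sigma_j$. Starting from $f_0=1$, define for $j=0,\dots,J$

$$
Q_j=\sum_{x\in\mathcal P_j}\frac{f_j(x)}{p_j(x)}\delta_x,\qquad\zeta_j=f_j\Pi-Q_j,
$$

$$
f_{j+1}=\int q_{j,x}\,\zeta_j(dx),\qquad\Delta_j=\int(\delta_x-q_{j,x}\Pi)\,\zeta_j(dx).
$$

Then $f_j\Pi=Q_j+\Delta_j+f_{j+1}\Pi$, and each $\Delta_j$ has total mass zero. Hence $Q=\sum_jQ_j+\Pi(f_{J+1})\delta_{x_0}$ has total mass one, and

$$
\Pi-Q=\sum_{j=0}^J\Delta_j+\int(\delta_x-\delta_{x_0})f_{J+1}(x)\,\Pi(dx). \tag{13}
$$

Put $W_j=\sigma_j\Pi(f_j^2\omega_{\sigma_j})$. Given the earlier stages, $\zeta_j$ is a centred weighted Poisson measure. The Poisson variance formula and Lemma 9 give

$$
\mathbb E\big[\|\Delta_j\|_k^2+\sigma_j\Pi(f_{j+1}^2\omega_{\sigma_j})\big]\le\mathbb E\int\frac{f_j^2}{p_j}\,C_1\omega_{\sigma_j}^2\,d\Pi=\frac{\mathbb EW_j}{16}.
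$$

Since $\sigma_{j+1}\omega_{\sigma_{j+1}}\le4\sigma_j\omega_{\sigma_j}$, we obtain $\mathbb EW_j\le4^{-j}W_0$ and $\mathbb E\|\Delta_j\|_k^2\le4^{-j}W_0$.

Because $\sigma_{J+1}>1$, Lemma 7(2) gives $\omega_{\sigma_{J+1}}\ge1/2$. By (H2), the last term in (13) has squared norm at most $\Lambda\Pi(f_{J+1}^2)\le2\Lambda W_{J+1}$. Minkowski's inequality now yields

$$
\mathbb E\|\Pi-Q\|_k^2\le CW_0=C\tau^2N(\tau)\le C\tau^2I(\tau)\le Cn\tau^2.
$$

By Markov's inequality, at most $n$ nodes were drawn with probability at least $1/2$. Conditionally on their number, the nodes are independent with law $P_\tau$. Adding nodes cannot increase the optimal error, so $\mathbb EV_n\le2\,\mathbb E\|\Pi-Q\|_k^2$. This proves (12).

It remains to bound $\tau_n$. For every $m$, we have $N(u)\le m-1+T_m/u$. For $u=zT_n^*/n$ with $z\ge1$, the choice $m=\lceil nz^{-1/(1+A)}\rceil$ gives $N(u)\le2nz^{-1/(1+A)}$. By (10),

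$$
I(zT_n^*/n)\le2(1+A)\,n\,z^{-1/(1+A)}.
$$

For a large constant $z$, this is at most $n/C_\star$. Hence $\tau_n\le CT_n^*/n$, and (12) completes the proof. ∎

### A.4 An inverse inequality

For $l\ge0$, set

$$
a_l=4^{-l},\qquad t_l=a_l^{-2/\nu},\qquad b_l=\beta_{t_l},
$$

so that $t_{l+1}\ge16t_l$. For a threshold $\tau>0$, set

$$
\theta_l=\tau/a_l,\qquad h_l=v(b_l,\theta_l),\qquad N_l=N(b_l,\theta_l),
$$

$$
S(\tau)=\sum_{l\ge0}N_l=\frac1\tau\sum_{l\ge0}a_l\,\Pi(h_l).
$$

The function $S$ is non-increasing, and

$$
S(\tau)\le2/\tau,\qquad N(\tau)\le CS(\tau). \tag{14}
$$

The first bound holds because $h_l\le1$. For the second, split the mixture defining $\kappa$ at $t_0,t_1,\dots$. This gives $\kappa\preceq C\sum_la_lK_l$ with $K_l\in\mathcal G(t_l)$. Now apply Lemma 7(1), Lemma 7(5) and (8).

Let $L(x)=\min\{l:h_l(x)>1/8\}$ be the first scale at which $x$ is not resolved. It is finite by Lemma 7(2). The next proposition is the central step.

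**Proposition 10.** *For all $\tau>0$, $n\ge1$ and $0<\epsilon\le1/200$,*

$$
\frac1\tau\,\Pi(a_L)\le C\epsilon\,S(\tau)+\frac C\epsilon\Big(n+\frac{e_n^2}{\tau^2}\Big).
$$

The Schur technique requires a kernel whose square is dominated by $k$. The natural candidate $\sum_la_lb_l$ fails, because products of a coarse term and a fine term are too large. We therefore multiply each term by a factor that suppresses it where coarser scales are already unresolved. The factor is chosen so that the cross terms become part of a binomial expansion.

*Proof.* **Step 1: construction.** We define kernels $F_l\preceq G_l\preceq\bar G_l$ recursively, with $\bar G_l\in\mathcal G(t_l)$. Given these, we set

$$
u_l=(F_lb_l)^\sharp\text{ at threshold }\theta_l,\qquad\bar u_l=\bar G_lb_l\in\mathcal G(4t_l).
$$

Then $u_l\preceq\bar u_l$, so $y_l=\bar u_l-u_l$ is a kernel.

For $l=0,1$, take $F_l=G_l=\bar G_l=1$. For $l\ge2$, let $\xi_0,\dots,\xi_{l-2}$ be independent Poisson variables with means $\mu_j=\epsilon a_j/a_l$. Let $\Omega$ be the event $\{\sum_j\xi_jt_j\le t_{l-2}\}$. Since $\sum_j\mu_jt_j\le(64/3)\epsilon\,t_{l-2}$, Markov's inequality gives $\mathbb P(\Omega)\ge7/8$. Define

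$$
G_l=b_{l-2}\,\mathbb E\Big[\mathbf 1_\Omega\prod_{j\le l-2}y_j^{\xi_j}\Big],\qquad
\bar G_l=b_{l-2}\,\mathbb E\Big[\prod_{j\le l-2}\bar u_j^{\xi_j}\,\Big|\,\Omega\Big],
$$

and let $F_l=G_l^\flat$ at threshold $\theta_{l-1}$. Then $\bar G_l\in\mathcal G(7t_{l-2})\subset\mathcal G(t_{l-1})$, and the required orderings hold.

Finally, put

$$
U=\sum_la_lu_l,\qquad f(x)=U(x,x).
$$

By (8), $u_l(x,x)\le v(\bar u_l,\theta_l)(x)\le2h_{l+1}(x)$. Hence $\Pi(f)\le8\tau S(\tau)$.

**Step 2: $U$ detects the first unresolved scale.** We claim that

$$
a_{L(x)}\le8\epsilon f(x)+32\,v(U,\tau)(x). \tag{15}
$$

Let $l=L(x)$. We may assume $\epsilon f(x)\le a_l/8$. If $l\ge2$, the Poisson generating function gives

$$
G_l(x,x)\ge\exp\Big(-\sum_{j\le l-2}\mu_ju_j(x,x)\Big)-\frac18\ge\frac78-\frac{\epsilon f(x)}{a_l}\ge\frac34.
$$

By (8) and the definition of $L$, $v(G_l,\theta_{l-1})(x)\le2h_{l-1}(x)\le1/4$. Thus $F_l(x,x)\ge1/2$, and this also holds for $l\le1$.

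Lemma 7(3) now gives $u_l(x,x)\ge h_l(x)/2\ge1/16$. The eigenvalues of $a_lu_l$ are at most $a_l\theta_l=\tau$. By Lemma 7(1) and 7(2),

$$
v(U,\tau)(x)\ge v(a_lu_l,\tau)(x)\ge\tfrac12a_lu_l(x,x)\ge a_l/32.
$$

This proves (15).

**Step 3: the square of $U$ is dominated by $k$.** Let $\eta$ be a finite signed measure of total mass zero, and put

$$
D_l=\frac1{t_l}\int_{t_{\max(l-2,0)}}^{8t_l}\|\eta\|_t^2\,dt.
$$

These intervals lie in $[1,\infty)$ and have bounded overlap. Since $a_l^2=t_l^{-\nu}$, (H1) gives

$$
\sum_la_l^2D_l\le C\|\eta\|_k^2. \tag{16}
$$

We have $U^2\preceq2\sum_l\sum_{j\le l}a_la_ju_lu_j$. For $j\in\{l-1,l\}$, the summand is dominated by $4a_l^2\bar u_l\bar u_j$, and $\|\eta\|_{\bar u_l\bar u_j}^2\le D_l$ by (5). For the remaining indices,

$$
\sum_{j\le l-2}a_la_ju_lu_j\preceq\frac{a_l^2}\epsilon\,b_l\,G_l\sum_{j\le l-2}\mu_ju_j.
$$

Write $y^\xi=\prod_jy_j^{\xi_j}$, and let $\mathbf e_j$ be the $j$-th unit vector. Poisson variables satisfy $\mu_j\mathbb E[\Phi(\xi)]=\mathbb E[\xi_j\Phi(\xi-\mathbf e_j)]$ for bounded $\Phi$. If $\xi-\mathbf e_j\in\Omega$, then $\xi$ belongs to $\Omega'=\{\sum_i\xi_it_i\le2t_{l-2}\}$. Therefore

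$$
G_l\sum_j\mu_ju_j\preceq b_{l-2}\,\mathbb E\Big[\mathbf 1_{\Omega'}\sum_j\xi_ju_j\,y^{\xi-\mathbf e_j}\Big]\preceq b_{l-2}\,\mathbb E\Big[\mathbf 1_{\Omega'}\prod_j(y_j+u_j)^{\xi_j}\Big].
$$

In the second step, the sum is the part of the expanded product that is linear in the $u_j$, and every other term is a kernel.

Since $y_j+u_j=\bar u_j$, the right side is dominated by an element of $\mathcal G(11t_{l-2})$. Applying (5) with the factor $b_l$, and then (16), gives

$$
\|\eta\|_{U^2}^2\le\frac C\epsilon\|\eta\|_k^2. \tag{17}
$$

**Step 4: the diagonal of $U$ has small norm.** Since $b_l(x,x)=1$,

$$
u_l(x,x)=F_l(x,x)-(F_lb_l)^\flat(x,x).
$$

For $l\le1$, the first term is constant and integrates to zero against $\eta$. For $l\ge2$, Lemma 7(4) bounds its integral by $N(\bar G_l,\theta_{l-1})^{1/2}\|\eta\|_{\bar G_l^2}$. The same lemma bounds the integral of the second term by $N(\bar u_l,\theta_l)^{1/2}\|\eta\|_{\bar u_l^2}$.

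By (8), $N(\bar G_l,\theta_{l-1})\le2N_{l-1}$ and $N(\bar u_l,\theta_l)\le8N_{l+1}$. By (5), both squared norms of $\eta$ are at most $CD_l$. Summing with weights $a_l$, and using the Cauchy–Schwarz inequality and (16), we obtain

$$
|\eta(f)|\le C\,S(\tau)^{1/2}\|\eta\|_k. \tag{18}
$$

**Step 5: a function vanishing at the nodes.** Let $Q$ be any rule with nodes $x_1,\dots,x_n$, and let $\eta=\Pi-Q$. In the RKHS of $U$, let $E$ be the orthogonal projection onto the span of $U_{x_1},\dots,U_{x_n}$. The function

$$
\varphi(x)=f(x)-\langle U_x,EU_x\rangle
$$

vanishes at every node. Since $\|E\|_{\rm HS}\le\sqrt n$, Lemma 7(4), (17) and (18) give

$$
\Pi(\varphi)=\eta(\varphi)\le C\big(S(\tau)^{1/2}+(n/\epsilon)^{1/2}\big)\|\eta\|_k.
$$

On the other hand, the operator $\tau\Sigma_U(\Sigma_U+\tau)^{-1}$ is dominated by both $\Sigma_U$ and $\tau$. Hence

$$
\Pi(\varphi)=\operatorname{tr}\,(1-E)\Sigma_U\ge\operatorname{tr}\,(1-E)\,\tau\Sigma_U(\Sigma_U+\tau)^{-1}\ge\Pi(v(U,\tau))-n\tau.
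$$

We take the infimum over $Q$ and integrate (15):

$$
\frac1\tau\Pi(a_L)\le64\epsilon S(\tau)+32n+C\big(S(\tau)^{1/2}+(n/\epsilon)^{1/2}\big)\frac{e_n}\tau.
$$

The arithmetic–geometric mean inequality completes the proof. ∎

**Proposition 11.** *For every $M\ge1$, there is $C_M$, depending only on $M$, $\nu$ and $\Lambda$, such that for all $\tau>0$ and $n\ge1$,*

$$
S(\tau/M)\le17\,S(\tau)+C_M\Big(n+\frac{e_n^2}{\tau^2}\Big).
$$

*Proof.* Choose an integer $i\ge1$ with $4^i\ge3M$, and put $h_l'=v(b_l,\theta_l/M)$. If $l+i<L(x)$, then $h_{l+i}(x)\le1/8$. Applying (9) with $r=3t_l$ and $s=t_{l+i}$ gives

$$
a_lh_l'(x)\le\frac{16}M\,a_{l+i}h_{l+i}(x).
$$

The indices $l\ge L(x)-i$ contribute at most $4^{i+1}a_{L(x)}$ to $\sum_la_lh_l'(x)$. Integrating and multiplying by $M/\tau$ yields

$$
S(\tau/M)\le16\,S(\tau)+4^{i+1}M\,\Pi(a_L)/\tau.
$$

Apply Proposition 10, with $\epsilon$ so small that the additional multiple of $S(\tau)$ is at most one. ∎

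### A.5 Proofs of Theorem 2 and Corollary 3

The factor $17$ does not depend on $M$, so Proposition 11 can be iterated.

**Lemma 12.** *For all $n\ge1$, $S(R_n^*/n)\le Cn$.*

*Proof.* Set $M=34^{1+A}$, $\sigma_i=M^iR_n^*/n$ and $m_i=\lceil34^{-i}n\rceil$. Let $i_0\ge0$ be the least integer with $34^{i_0}\ge n$.

The definition of $R_n^*$ gives $e_{m_i}^2/\sigma_i^2\le34^{-i}n$. For $i\le i_0$, we also have $m_i\le35\cdot34^{-i}n$. Proposition 11 therefore gives

$$
S(\sigma_{i-1})\le17\,S(\sigma_i)+C\,34^{-i}n\qquad(1\le i\le i_0).
$$

Since $R_n^*\ge n^{-A}$, we have $\sigma_{i_0}\ge1$, and $S(\sigma_{i_0})\le2$ by (14). Hence

$$
S(\sigma_0)\le2\cdot17^{i_0}+Cn\sum_{i\ge1}2^{-i}\le Cn.\qquad∎
$$

*Proof of Theorem 2.* (a) The sequences $n^AT_n^*$ and $n^AR_n^*$ are non-decreasing and at least one. Theorem 1 gives $\sqrt m\,e_m\le CT_m^*$ for every $m$. Hence $R_n^*\le CT_n^*$.

For the converse, at most $2N(\tau)$ eigenvalues exceed $\tau$, and the others sum to at most $2\tau N(\tau)$. Take $\tau=R_j^*/j$. By Lemma 12 and (14), there is a constant integer $D$ such that $T_{Dj}\le CR_j^*$ for all $j\ge1$.

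For $D\le m\le n$, take $j=\lfloor m/D\rfloor$. Then

$$
m^AT_m\le Cj^AR_j^*\le Cn^AR_n^*.
$$

For $m<D$, we have $m^AT_m\le D^A\le D^An^AR_n^*$. Thus $T_n^*\le CR_n^*$.

(b) The hypothesis implies $T_n>0$. Put $\tau=T_n/n$. If $\lambda_n\ge\tau$, the first $n$ eigenvalues show that $N(\tau)\ge n/2$. Otherwise, $N(\tau)\ge T_n/(2\tau)=n/2$. By (14), $S(\tau)\ge c_1n$ for a constant $c_1>0$.

Let $D$ be a large constant, chosen below. We may assume $n\ge D$, since the claim is otherwise empty for $c<1/D$. With $j=\lfloor n/D\rfloor$, part (a) gives

$$
R_j^*/j\le C(2D)^{1+A}B\,\tau=:M\tau.
$$

By Lemma 12, $S(M\tau)\le Cn/D$, where $C$ does not depend on $D$. Choose $D$ so that $17S(M\tau)\le c_1n/2$. Proposition 11, at threshold $M\tau$, then gives

$$
\frac{c_1n}2\le C\Big(m+\frac{n^2e_m^2}{T_n^2}\Big)\qquad\text{for all }m\ge1.
$$

For $m\le cn$, the term $m$ is absorbed by the left side, and the claim follows. ∎

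*Proof of Corollary 3.* A non-increasing sequence with $\psi_n\le B\psi_{2n}$ satisfies $\psi_m\le B(n/m)^A\psi_n$ for $m\le n$, where $A=\max\{1,\log_2B\}$.

For (a), this gives $T_n^*\le BT_n$ for all $n$, so Theorem 1 gives the upper bound. Theorem 2(b) at the index $\lceil n/c\rceil$, followed by doubling, gives the lower bound.

The first claim in (b) combines Theorems 1 and 2(a). For the second, the inequality above gives $R_n^*\le B\sqrt n\,\psi_n$.

For (c), take $A>a$. By Theorem 2(a), $\sqrt n\,e_n=O(n^{-a})$ is equivalent to $T_n=O(n^{-a})$. Since $(\lambda_n)$ is non-increasing, this is equivalent to $\lambda_n=O(n^{-1-a})$. ∎

### A.6 Proofs for the examples

*Proof of Proposition 4.* We use Weyl's law (Widom, 1963; Birman and Solomyak, 1970). For the kernel $\kappa$ and any bounded, non-negative, compactly supported weight $\pi$ on $\mathbb R^d$, it states that

$$
\lambda_j\sim c_\nu\,\frac{\Gamma((d+\nu)/2)}{\Gamma(1+d/2)^{1/\gamma}}\,\|\pi\|_\gamma\,j^{-1/\gamma},
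$$

where $c_\nu>0$ depends only on $\nu$. Summing the tail replaces $j^{-1/\gamma}$ by $(d/\nu)n^{-\nu/d}$. By Stirling's formula, $d$ times the ratio of Gamma functions is bounded above and below, uniformly in $d$.

For large $n$, we therefore have $T_n\asymp\|\pi\|_\gamma n^{-\nu/d}$. With $A=1>\nu/d$, we also have $T_n^*\le2T_n$ for large $n$. Theorems 1 and 2(b) give the error bounds.

For the limit of the design, fix a bounded continuous function $h$. Let $I_z(\tau)$ be $I(\tau)$ computed for the measure $e^{zh}\Pi$. The Fredholm expansion

$$
e^{I_z(\tau)}=\sum_{j\ge0}\frac{\tau^{-j}}{j!}\int\det[\kappa(x_a,x_b)]_{a,b\le j}\;e^{z\sum_ah(x_a)}\,d\Pi^{\otimes j}
$$

shows that $I_z(\tau)$ is convex in $z$. Its derivative at $z=0$ is $\Pi(h\omega_\tau)/\tau$.

By Weyl's law, $\tau^\gamma I_z(\tau)\to b\int e^{\gamma zh}\pi^\gamma$ as $\tau\to0$, where $b>0$ depends only on $d$ and $\nu$. By convexity, the derivatives converge too:

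$$
\tau^{\gamma-1}\Pi(h\omega_\tau)\to b\gamma\int h\,\pi^\gamma.
$$

Inserting this in (10) gives $P_\tau(h)\to\int h\pi^\gamma/\int\pi^\gamma$. Finally, $\tau_n\to0$. ∎

*Proof of Proposition 5.* The Walsh functions diagonalise every $g_t$. Their squares equal one, so $P_\tau=\Pi$. The eigenvalue of $g_t$ at degree $i$ is $p_t^i(1-p_t)^{d-i}$, where $p_t=(1-e^{-t/d})/2$. It decreases with $i$.

Let $t$ have density $\varrho_{\nu/2}$ and, given $t$, let $Y$ be binomial with parameters $d$ and $p_t$. With $r=r(n)\ge1$,

$$
\mathbb P(Y>r)\le T_n\le\mathbb P(Y\ge r).
$$

We have $0.3\min(t,d)\le dp_t\le t/2$. Markov's inequality gives

$$
T_n\le\mathbb E\min\{1,t/(2r)\}\le Cr^{-\nu/2}.
$$

If $r\le d/10$ and $t\ge10r$, then $dp_t\ge3r$, and Chebyshev's inequality gives $\mathbb P(Y>r\mid t)\ge1/4$. Hence $T_n\asymp(1+r(n))^{-\nu/2}$ whenever $r(n)\le d/10$.

In this range, successive binomial coefficients at least double, so $r(2n)\le r(n)+1$. It follows that $T_n^*\le CT_n$ with $A=1$. For $r(n)\le d/20$ and $d$ large, the index $\lceil n/c\rceil$ stays in the same range. Theorems 1 and 2(b) complete the proof. ∎

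*Proof of Proposition 6.* Let $\Pi$ be uniform on $D$ orthogonal vectors of length $\epsilon$ in $\mathbb R^{D+n}$. Put $z=2t\epsilon^2$, and let $\mathbb E$ denote integration over $t$ with density $\varrho_\nu$. The Gram matrix on $\mathsf X$ has constant off-diagonal entries $\mathbb Ee^{-z}$. Every design of $n$ nodes in $\mathsf X$ therefore satisfies

$$
nV_n\ge(1-n/D)\,\mathbb E(1-e^{-z}).
$$

For $2\le m\le n$, let $Q$ be uniform on the $m$ vertices of a regular simplex of radius $\epsilon$, centred at the origin and orthogonal to $\mathsf X$. Then

$$
\|\Pi-Q\|_t^2\le e^{-z}\Big(\frac{e^z}m+\frac{m-1}m\,e^{-z/(m-1)}-1\Big)+\frac1D\le\frac2m\min(1,z^2)+\frac1D,
$$

because the terms linear in $z$ cancel. For $m=1$, the rule $\delta_0$ satisfies the same final bound. Hence

$$
(R_n^*)^2\le n^{-2A}+2\,\mathbb E\min(1,z^2)+n/D.
$$

As $\epsilon\to0$, the ratio $\mathbb E\min(1,z^2)/\mathbb E(1-e^{-z})$ tends to zero. For $\nu>1$, the numerator is $o(\epsilon^2)$ and the denominator is of order $\epsilon^2$. For $\nu=1$, they are of orders $\epsilon^2$ and $\epsilon^2\log(1/\epsilon)$. Choose $\epsilon$ small, then $n$ large, and then $D$ large. ∎
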